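# Divergence Results and a Sharp Batch Size Threshold for Variance Reduced Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Klabjan showed that Adam has no batch size threshold above which it converges. They proposed VRADAM, which feeds the SVRG gradient estimator to Adam. Their guarantees hold for every batch size, but require the distance covered by an inner loop to tend to zero. We remove this requirement and find that variance reduction can itself cause divergence. On a one-dimensional least squares problem that both Adam and SVRG solve, the error of VRADAM grows geometrically, even for arbitrarily small learning rates. Unlike Adam, however, VRADAM does have a batch size threshold, and it is independent of the number of samples. For smooth convex losses with condition number $\kappa$ and fixed $\beta_2\ge0.9$, the threshold is of order $\kappa$ in every fixed dimension. In dimension one we also determine the leading constant: the threshold is asymptotically $(1-\beta_2)\kappa$.

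## 1 Introduction

Consider the minimization of $F(w)=\frac1N\sum_{n=1}^Nf_n(w)$ over $\mathbb R^d$. Each $\nabla f_n$ is $L$-Lipschitz, $F$ is $c$-strongly convex with minimizer $w^*$ and minimum $F^*$, and $\kappa=L/c$. Step $s$ uses an independent, uniformly random set $\mathcal B_s$ of $b$ distinct samples. We write $F^{\mathcal B}=\frac1b\sum_{n\in\mathcal B}f_n$.

Adam (Kingma & Ba, 2015) can fail on such problems. Wang & Klabjan (2022) gave examples with $\kappa=1$ and $b=N-1$. They attributed the failure to gradient variance and combined Adam with SVRG (Johnson & Zhang, 2013). We state their method with a variable loop length.

> **Algorithm 1 (VRADAM).** Fix $\tilde w_1$, non-increasing learning rates $\alpha_t>0$ and loop lengths $m_t\ge1$. Loop $t$ starts at the snapshot $\tilde w_t$ and makes $m_t$ steps
> $$g_s=\nabla F^{\mathcal B_s}(w_s)-\nabla F^{\mathcal B_s}(\tilde w_t)+\nabla F(\tilde w_t),$$
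> $$u_s=\frac{\frac{1-\beta_1}{1-\beta_1^k}\sum_{j=0}^{k-1}\beta_1^jg_{s-j}}{\sqrt{\frac{1-\beta_2}{1-\beta_2^k}\sum_{j=0}^{k-1}\beta_2^jg_{s-j}^2+\epsilon}},\qquad w_{s+1}=w_s-\alpha_tu_s .$$
> Operations are coordinatewise. The counter $k$ is the position of the step within the loop (Option A, resetting) or within the whole run (Option B). The end point of the loop becomes $\tilde w_{t+1}$.

All our results hold for both options. We assume $0\le\beta_1\le\beta_2<1$, $\beta_2>0$ and $\epsilon>0$, and put
$$\eta=1-\beta_2,\qquad q=1-\sqrt{\beta_2},\qquad \tau_t=\alpha_tm_t .$$
A schedule is *admissible* if $\sum_tm_t\alpha_t=\infty$ and $\sum_tm_t\alpha_t^2<\infty$. These are the Robbins–Monro conditions for the individual steps.

The convergence theorems of Wang and Klabjan put no condition on $b$. They fix $m$ and let $\alpha_t\to0$, so that $\tau_t\to0$ and a whole loop amounts to one small preconditioned full gradient step. Yet the purpose of SVRG is to travel a long way on one full gradient. We therefore turn their batch size question on their own algorithm: *for which $b$ does VRADAM converge whatever the loop lengths?* We obtain three answers.

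1. VRADAM can diverge to infinity on a problem where Adam and SVRG converge. This happens for $b\le(1-o(1))\eta\kappa$ as $\beta_2\to1$. With a fixed loop length and the original projection step, the error can stay of order $\alpha m$ for exponentially many loops.
2. For convex losses in dimension one and $\beta_2\ge0.9$, VRADAM converges almost surely under every admissible schedule once $b\ge(1+2\eta)\eta\kappa$. We also find the limiting worst-case contraction factor of a long loop.
3. In every dimension, a batch size proportional to $\kappa$ suffices. Neither projections nor bounded gradients are needed.

Section 2 discusses earlier work, and Section 3 presents the divergent examples. Section 4 explains where the threshold comes from, and Section 5 states the convergence results. Proofs are in the appendix.

## 2 Literature Review

**Convergence of Adam:** Reddi et al. (2018) showed that rare large gradients can mislead Adam. Zhang et al. (2026) give guarantees when $\beta_2$ is large relative to the number of mini-batches. Dereich & Jentzen (2024) introduced the Adam vector field, which we use throughout. Dereich et al. (2025) bound Adam's limiting error by $O(\eta/b)$ on strongly convex problems, for large batches and bounded iterates, and show that it need not vanish. Kim (2026) bounds the update under a two-point gradient law by conditioning on the age of the last outlier, and our Lemma A.3 uses a related event.

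These works concern plain Adam. In our example all losses share a minimizer and plain Adam converges. The harmful noise comes from the control variate.

**Variance reduction:** Variants of SVRG converge with doubling loop lengths (Allen-Zhu & Yuan, 2016) and with an arbitrary loop length (Sebbouh et al., 2019). Convergent adaptive methods combine SVRG with AdaGrad (Dubois-Taine et al., 2021), or Adam with a recursive estimator (Li et al., 2023). Chzhen & Schechtman (2023) combine SVRG with sign descent, but inject noise and limit the distance to the snapshot. Li et al. (2026) show that variance reduction frees the implicit bias of stochastic steepest descent from the batch size. Defazio & Bottou (2019) report that SVRG is ineffective for deep networks.

The overshoot in our example resembles that of the distributed method DANE (Shamir et al., 2014) when a local Hessian underestimates the global one. Here the estimator is unbiased, and the underestimate is produced by Adam's normalization. We know of no earlier divergence theorem or batch size threshold for Algorithm 1.

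## 3 Divergent Examples for VRADAM with Long Inner Loops

For $a>0$, let **LS**$(N,a)$ be the least squares problem
$$f_n(w)=\tfrac12w^2\quad(n<N),\qquad f_N(w)=\tfrac12(1+aN)w^2 .$$
It has $w^*=0$, $c=1+a$ and $L=1+aN$. Each ingredient of VRADAM solves it separately.

**Proposition 3.1.** *On LS$(N,a)$, for any $b$ and any admissible schedule, Adam (with $g_s=\nabla F^{\mathcal B_s}(w_s)$) converges to $0$ for every sequence of batches. The snapshots of SVRG (with $u_s=g_s$) converge to $0$ in mean square.*

With $p=b/N$, the estimator of VRADAM is
$$g=w+a\tilde w+\frac ap(w-\tilde w)\mathbf 1\{N\in\mathcal B\}.\tag{1}$$
If Adam overlooks the last term, the loop moves towards $-a\tilde w$.

To make this precise, fix $0<\gamma<a$ and let $Q=1+a+2a(a+1)/\gamma$. Let $\ell_0$ be the least integer with $\beta_2^{\ell_0}\le p/(4Q^2)$. We require
$$(1-p)^{\ell_0}>10p/\sqrt\eta.\tag{2}$$
Appendix A.4 shows that (2) holds if, for some $\delta\in(0,1)$,
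$$p\le\min\{(1-\delta)\eta/2,\ (40Q)^{-2/\delta}\}.\tag{3}$$

Throughout, $C$ denotes a constant that may depend on the problem, on $b,\beta_1,\beta_2,\epsilon$, and on the fixed parameters of the statement. It never depends on the schedule, the initial point, the number of loops $T$, or the projection radius $M$.

**Theorem 3.2.** *Assume (2), and let $T=1$ or $a-\gamma\ge1$, where $T=\infty$ is allowed. There is $C$ with the following property. Suppose that $\alpha_1\le1/C$, that $|\tilde w_1|\ge2\sqrt\epsilon/\gamma$, and that $\tau_t\ge C(a+\gamma)^{t-1}|\tilde w_1|$ for $t\le T$. Then VRADAM on LS$(N,a)$ satisfies*
$$|\tilde w_{t+1}+a\tilde w_t|\le\gamma|\tilde w_t|\qquad\text{for all }t\le T,$$
*except with probability at most $C\sum_{t\le T}m_t\exp\big(-(a-\gamma)^{t-1}|\tilde w_1|/(C\alpha_t)\big)$.*

For example, take the defaults $\beta_1=0.9$ and $\beta_2=0.999$, with $b=64$, $N=640{,}000$, $a=2$ and $\gamma=1/2$. The two sides of (2) are about $0.18$ and $0.032$. With high probability, each long loop therefore multiplies the error by at least $3/2$.

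**Corollary 3.3.** *For every $\delta\in(0,1)$ there is $\eta_\delta>0$, depending only on $\delta$, such that the following holds. If*
$$b\le(1-\delta)\min\{\eta,\eta_\delta\}\,\kappa,$$
*then VRADAM diverges on some LS$(N,a)$ of condition number at most $\kappa$. Specifically, for every $|\tilde w_1|\ge16\sqrt\epsilon/\delta$ there are admissible schedules under which*
$$|\tilde w_t|\ge(1+\delta/8)^{t-1}|\tilde w_1|\quad\text{for all }t$$
*with probability arbitrarily close to one. The same holds for all sufficiently small constant learning rates, with geometrically growing loop lengths.*

The failure is also visible with a fixed loop length. For strongly convex problems, Wang and Klabjan rescale an end point $w$ with $|w|>M$ to modulus $\min\{M,U|w|\}$, where $0<U<1$.

**Theorem 3.4.** *Assume (2) and $a-\gamma\ge1$. Run VRADAM on LS$(N,a)$ with this projection, a constant learning rate $\alpha\le1/C$ and a constant loop length $m\ge CM/\alpha$. If $2\sqrt\epsilon/\gamma\le UM\le|\tilde w_1|\le M$, then $|\tilde w_t|\ge UM$ for all $t\le T$, except with probability at most $CTm\exp(-M/(C\alpha))$.*

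For $M=\alpha m/C$, the error thus stays of order $\alpha m$ for $\exp(\Omega(m))$ loops.

If one loss may be non-convex, the large batch construction of Wang and Klabjan transfers these results to $b=N-1$. Give $N-1$ samples curvature $1+aN$, and give the last sample the curvature that makes every batch containing it have curvature $1$. The estimator then has the law (1) with $p=1/N$, and (3) holds for large $N$.

## 4 Motivation

For a bounded real sequence $y=(y_j)_{j\ge0}$, define
$$\pi_j=(1-\beta_1)\beta_1^j,\qquad S(y)=\Big(\eta\sum_j\beta_2^jy_j^2+\epsilon\Big)^{1/2},\qquad\Psi(y)=\frac{\sum_j\pi_jy_j}{S(y)} .$$
For a bounded random variable $g$ with independent copies $g_0,g_1,\dots$, let $A(g)=\mathbb E\Psi(g_0,g_1,\dots)$. Note that $A(-g)=-A(g)$. Applying $A$ to each coordinate of the estimator at a frozen pair $(w,\tilde w)$ gives the Adam vector field $A(w,\tilde w)$. For small learning rates, the inner loop follows $-A(w,\tilde w)$ (Lemma A.2).

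The next lemma limits how much of the mean gradient Adam can overlook.

**Lemma 4.1.** *We have $|A(g)|\le2$. Moreover, there is $\bar P\in[(\mathbb Eg^2+\epsilon)^{-1/2},\epsilon^{-1/2}]$ such that, for all $K\ge0$,*
$$A(g)\ge\bar P\,\big(\mathbb E\min\{g,K\}-qK\big).\tag{4}$$
*If $g$ has mean $\mu\ge0$ and variance $\sigma^2$, and $\vartheta=\sqrt{q/\beta_2}$, then*
$$A(g)\ge\bar P\sqrt{\beta_2}\,(\mu-\vartheta\sigma).\tag{5}$$

Heuristically, (4) says that Adam overlooks at most a fraction $q\approx\eta/2$ of the batches. One sample adds at most $L/b$ to the curvature of its batch, so the inner loop sees a curvature of at least about $c-qL/b$. The slope at the snapshot is exact. A Newton step with the exact slope increases the error when the curvature it uses is below $c/2$. Solving $qL/b=c/2$ gives $b\approx\eta\kappa$.

## 5 Convergence of VRADAM above the Threshold

Let $V$ be a measure of error and $\rho<1$. We call VRADAM *$(V,\rho)$-convergent* if both of the following hold for every initial point.

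**(a)** Under every admissible schedule, $w_s\to w^*$ almost surely.

**(b)** For every $e>0$ there is $C$ such that, for constant $\alpha\le1/C$ and constant $m\le1/(C\alpha^2)$,
$$V(\tilde w_{t+1})\le\max\{V(\tilde w_t)-\alpha m/C,\ \rho V(\tilde w_t)\}+e\qquad\text{for all }t\le T,$$
except with probability at most $CTm\exp(-1/(C\alpha))$.

**Theorem 5.1.** *Let $d=1$, let every $f_n$ be convex, and let $\beta_2\ge0.9$ and $b\ge(1+2\eta)\eta\kappa$. Put $\phi=\min\{b/\kappa,\sqrt{2q}\}$ and $\theta=\phi/2+q/\phi$. Then $\theta<1/2$, and VRADAM is $(|F'|,\rho)$-convergent for every $\rho\in(\frac\theta{1-\theta},1)$.*

The theorem applies coordinate by coordinate to separable losses in any dimension. For general losses we have the following result.

**Theorem 5.2.** *Let $\beta_2\ge0.9$. Put $\kappa'=\kappa$ if every $f_n$ is convex, and $\kappa'=\kappa^2$ otherwise. If*
$$b\ge300\max\{\sqrt{\eta d},\,\eta d\}\,\kappa',$$
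*then VRADAM is $(\sqrt{F-F^*},1/\sqrt2)$-convergent.*

Consider all $d$-dimensional problems with convex losses and condition number at most $\kappa$. Let $b_d^*(\kappa)$ be the least positive integer such that (a) holds on all of them whenever $N\ge b\ge b_d^*(\kappa)$. Repeating LS$(N,a)$ in each coordinate extends Corollary 3.3 to every $d$. Together with the two theorems, this gives the threshold.

**Corollary 5.3.** *For fixed $d$ and $\beta_2\ge0.9$, we have $b_d^*(\kappa)=\Theta(\kappa)$. In dimension one, uniformly in $\beta_1\le\beta_2$ and $\epsilon>0$,*
$$\frac{b_1^*(\kappa)}{(1-\beta_2)\kappa}\longrightarrow1\qquad\text{as }\beta_2\to1\text{ and }(1-\beta_2)\kappa\to\infty .$$

The contraction factor is sharp as well. Let $\eta\to0$ with $b/(\eta\kappa)\to\omega>1$. Then the factor $\theta/(1-\theta)$ in Theorem 5.1 tends to $1/(2\omega-1)$. Conversely, fix $a<1/(2\omega-1)$ and take $N=\lfloor((1+a)\kappa-1)/a\rfloor$. Then $p/\eta\to\omega a/(1+a)<1/2$, so (3) eventually holds for any fixed $\gamma$. Theorem 3.2 with $T=1$ gives a factor of at least $a-\gamma$. Hence the worst-case factor of a long loop tends to exactly $1/(2\omega-1)$.

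For $d\ge2$, the sharp dependence on $\eta$ and $d$ remains open. Rest points do satisfy a dimension-free bound within a factor of about two of the threshold. For convex losses and $b>4q\kappa/\beta_2=(2+O(\eta))\eta\kappa$, every zero $w$ of $A(\cdot,\tilde w)$ with $\tilde w\ne w^*$ has $F(w)<F(\tilde w)$ (Appendix A.7).

The constants $C$ produced by our proofs are very large, so the results locate the threshold without prescribing practical learning rates. We do not treat the online version of VRADAM.

## References

- Allen-Zhu, Z., Yuan, Y. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.
- Chzhen, E., Schechtman, S. SignSVRG: fixing SignSGD via variance reduction. arXiv:2305.13187, 2023.
- Defazio, A., Bottou, L. On the ineffectiveness of variance reduced optimization for deep learning. NeurIPS, 2019.
- Dereich, S., Jentzen, A. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
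- Dereich, S., Do, T., Jentzen, A., von Wurstemberger, P. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
- Dubois-Taine, B., Vaswani, S., Babanezhad, R., Schmidt, M., Lacoste-Julien, S. SVRG meets AdaGrad: painless variance reduction. arXiv:2102.09645, 2021.
- Johnson, R., Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- Kim, J. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.
- Kingma, D., Ba, J. Adam: a method for stochastic optimization. ICLR, 2015.
- Kushner, H., Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- Li, H., Rakhlin, A., Jadbabaie, A. Convergence of Adam under relaxed assumptions. arXiv:2304.13972, 2023.
- Li, J., Tang, X., Zou, D. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
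- Reddi, S., Kale, S., Kumar, S. On the convergence of Adam and beyond. ICLR, 2018.
- Sebbouh, O., Gazagnadou, N., Jelassi, S., Bach, F., Gower, R. Towards closing the gap between the theory and practice of SVRG. NeurIPS, 2019.
- Shamir, O., Srebro, N., Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- Wang, R., Klabjan, D. Divergence results and convergence of a variance reduced version of Adam. arXiv:2210.05607, 2022.
- Zaheer, M., Reddi, S., Sachan, D., Kale, S., Kumar, S. Adaptive methods for nonconvex optimization. NeurIPS, 2018.
- Zhang, Y., Li, B., Chen, C., Luo, Z.-Q., Sun, R. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A Proofs

If step $s$ lies in loop $t$, write $h_s=\alpha_t$ and $x_s=(w_s,\tilde w_t)$. Set $x_s=x_1$ for $s\le0$. We use the norm $\|(w,\tilde w)\|=\|w\|+\|\tilde w\|$ and put $\xi_s=\|x_{s+1}-x_s\|$. The estimator at state $x$ and batch $\mathcal B$ is denoted $\mathcal G(x;\mathcal B)$. It is $2L$-Lipschitz in $x$.

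A range of steps is *$(r,\zeta)$-regular* if every finite interval $I$ in it satisfies
$$\Big\|\sum_{s\in I}h_s\big(u_s-A(x_s)\big)\Big\|\le r+\zeta h(I),\qquad h(I):=\sum_{s\in I}h_s .$$

### A.1 Technical Lemmas

The first lemma is a variant of Lemma 3.1 of Dereich & Jentzen (2024).

**Lemma A.1.** *We have $|\Psi(y)|\le2/\sqrt\eta$ and $|\Psi(y)-\Psi(y')|\le3S(y)^{-1}\sum_j\beta_2^{j/2}|y_j-y_j'|$.*

**Proof:** Since $\beta_1\le\beta_2$,
$$\sum_j\pi_j\beta_2^{-j/2}=\frac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}\le1+\sqrt{\beta_2}\le2.\tag{6}$$
The first claim follows from $|y_j|/S(y)\le(\eta\beta_2^j)^{-1/2}$. For the second, write
$$S(y)\big(\Psi(y)-\Psi(y')\big)=\sum_j\pi_j(y_j-y'_j)+\Psi(y')\big(S(y')-S(y)\big),$$
and use $\pi_j\le\beta_2^{j/2}$ and $|S(y)-S(y')|\le\sqrt\eta\sum_j\beta_2^{j/2}|y_j-y_j'|$. ∎

Bias correction is the same as repeating the last $k$ gradients periodically. That is, coordinatewise,
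$$u_s=\Psi(y),\qquad y_j=g_{s-(j\bmod k)}.\tag{7}$$
In particular, $\|u_s\|$ and $\|A(x)\|$ are at most $\bar u:=2\sqrt{d/\eta}$.

The next lemma is a form of the ODE method (Kushner & Yin, 2003). We need it uniformly over the whole space and across resets.

**Lemma A.2.** *For every $\zeta>0$ there is $C$ such that the following holds, with or without projection. Given a step $s_0$ and $r>0$, except with probability $C\exp(-r/(Ch_{s_0}))$, every interval $I=\{s_0,\dots,s_1\}$ satisfies*
$$\Big\|\sum_{s\in I}h_s(u_s-A(x_s))\Big\|\le r+\zeta h(I)+Ch_{s_0}\Big(\max_{i<s_0}\xi_i+\sum_{i=s_0}^{s_1-1}\xi_i\Big).\tag{8}$$

**Proof:** Extend the batches to $s\le0$ by independent copies, and let $\mathcal F_s$ be generated by the batches up to step $s$. Fix an integer $\ell$, to be chosen below. For a given $s$, put $x'=x_{s-2\ell+1}$ and $y_j'=\mathcal G(x';\mathcal B_{s-j})$.

*Freezing the state.* Let $D_j=\sum_{i=s-j}^{s-1}\xi_i$, and let $y$ be as in (7). For $j<k$ we have $\|y_j-\mathcal G(x_s;\mathcal B_{s-j})\|\le2LD_j$.

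At step $s-k+1$ the iterate equals the snapshot, so $\mathcal G(x_{s-k+1};\mathcal B)$ does not depend on $\mathcal B$. For $j\ge k$, both $y_j$ and $\mathcal G(x_s;\mathcal B_{s-j})$ are within $2LD_j$ of this common value. Hence $\|y_j-y_j'\|\le4LD_j+2LD_{2\ell}$ for all $j$. Lemma A.1 with $S\ge\sqrt\epsilon$ gives
$$\|u_s-\Psi(y')\|+\|A(x_s)-A(x')\|\le C\sum_{i<s}\beta_2^{(s-i)/2}\xi_i .$$
Multiplying by $h_s\le h_{s_0}$ and summing over $I$ yields the last term of (8).

*Truncating the history.* Work in one coordinate. Let $y''$ be $y'$ with the entries $j\ge2\ell$ set to zero. Let $\chi_s$ be the indicator that some $b$-subset is missing from $\mathcal B_s,\dots,\mathcal B_{s-\ell+1}$. If $\chi_s=0$, then $S(y')\ge\sqrt\eta\,\beta_2^{\ell/2}\sup_j|y_j'|$. So Lemma A.1 gives, whatever the value of $x'$,
$$|\Psi(y')-\Psi(y'')|\le R_s:=\frac{3\beta_2^{\ell/2}}{q\sqrt\eta}+\frac{4\chi_s}{\sqrt\eta}.$$
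Choose $\ell$ so that $2\mathbb ER_s\le\zeta':=\zeta/(2\sqrt d)$. Let $A''(x)$ be the mean of $\Psi(y'')$ for a deterministic state $x'=x$. Then $|A''-A|\le\mathbb ER_s$, and for either sign
$$\pm(\Psi(y')-A(x'))\le Z_s+\zeta',\qquad Z_s:=\pm(\Psi(y'')-A''(x'))+R_s-\mathbb ER_s .$$

*Concentration.* The variable $Z_s$ is $\mathcal F_s$-measurable and bounded in modulus by a constant $z$. Also $\mathbb E[Z_s\mid\mathcal F_{s-2\ell}]=0$, since $x'$ is $\mathcal F_{s-2\ell}$-measurable.

Put $\lambda=2\zeta'/(z^2h_{s_0})$, and sum over $s\ge s_0$ in one residue class modulo $2\ell$. By Hoeffding's lemma, $\exp(\lambda\sum h_s(Z_s-\zeta'))$ is a supermartingale. By the maximal inequality, the sum $\sum h_s(Z_s-\zeta')$ ever exceeds $r/(2\ell\sqrt d)$ with probability at most $\exp(-\lambda r/(2\ell\sqrt d))$. A union bound over the $4\ell d$ choices of class, sign and coordinate finishes the proof. ∎

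**Lemma A.3.** *Let $g$ equal $y$ with probability $1-p$ and $Xy$ with probability $p$, where $|y|\ge\sqrt\epsilon$ and $|X|\le Q/p$. Under (2),*
$$\operatorname{sign}(y)A(g)\ge v_0:=\tfrac15(1-p)^{\ell_0}-2p/\sqrt\eta>0 .$$

**Proof:** By symmetry and scaling, assume $y=1$ and $\epsilon\le1$. Split the numerator of $\Psi$ into its ordinary and its rare terms. By (6), the rare terms contribute at least $-\sum_j\pi_jp(\eta\beta_2^j)^{-1/2}\ge-2p/\sqrt\eta$ to $A(g)$.

The ordinary terms are positive. Consider the event that $g_0,\dots,g_{\ell_0-1}$ are ordinary and $\eta\sum_{j\ge\ell_0}\beta_2^jg_j^2\le1$. Since $\mathbb Eg^2\le2Q^2/p$, this last sum has mean at most $1/2$. By independence and Markov's inequality, the event has probability at least $(1-p)^{\ell_0}/2$. On it, $S^2\le3$ and the ordinary terms have total weight at least $1-\beta_1^{\ell_0}\ge3/4$. The claim follows from $\frac12\cdot\frac34/\sqrt3>\frac15$. ∎

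**Lemma A.4.** *Let $V=\sqrt{F-F^*}$, or let $d=1$ and $V=|F'|$. Put $\nu=\nabla F/\|\nabla F\|$ and let $0<\rho<1$. Suppose that for every $e>0$ there is $v>0$ with*
$$\langle\nu(w),A(w,\tilde w)\rangle\ge v\quad\text{whenever }V(w)\ge\max\{\rho V(\tilde w),e\}.\tag{9}$$
*Then VRADAM is $(V,\rho)$-convergent.*

**Proof:** In both cases $V$ is Lipschitz, with some constant $L_V$. Suppose that the segment $[w,w']$ avoids $w^*$ and that $\langle\nu(y),w'-w\rangle\le-z<0$ for all $y$ on it. Then $V(w')\le V(w)-c_Vz$, where $c_V=\sqrt{c/2}$ in the first case and $c_V=c$ in the second.

Fix $e$ and the corresponding $v$. The norm $\|\nabla F\|$ is bounded away from zero on $\{V\ge e\}$, and $\nabla F$ is Lipschitz. So for small $H>0$, on every ball of radius $2H\bar u$ centered in $\{V\ge e\}$, the field $\nu$ is defined and oscillates by at most $v/(4\bar u)$. Put $v'=c_Vv/2$, and decrease $H$ until $3L_VH\bar u+v'H\le e$. Set $\zeta=v/8$ and $r=\min\{H,vH/8\}$.

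*A deterministic bound.* Suppose that $I=\{s_0,\dots,s_1-1\}$ is $(r,\zeta)$-regular, that $h_{s_0}\le r$, and that all snapshots used in $I$ have $V\le\Lambda$. We claim
$$V(w_{s_1})\le\max\{V(w_{s_0})-v'h(I),\ \rho\Lambda\}+2e.\tag{10}$$
Cut $I$ into consecutive blocks $J$ with $H\le h(J)\le2H$, followed by a remainder of total step size below $H$. Let a block $J$ lead from $w$ to $w'$. If $V(w_s)\ge\max\{\rho\Lambda,e\}$ for all $s\in J$, then for $y\in[w,w']$
$$\langle\nu(y),w'-w\rangle\le-\tfrac34vh(J)+r+\zeta h(J)\le-\tfrac12vh(J).$$
So $V$ falls by at least $v'h(J)$. Otherwise, $V(w')\le\max\{\rho\Lambda,e\}+2L_VH\bar u$. The remainder raises $V$ by at most $L_VH\bar u$. Induction over the blocks gives (10).

*Regularity.* Let $\bar\tau_t=\max_{t'\le t}\tau_{t'}$. A step moves the iterate by at most $\bar uh_s$, and loop $t$ moves the snapshot by at most $\bar u\tau_t$. If $s_0$ lies in loop $t$, the last term of (8) is therefore at most $C\alpha_t(\bar\tau_t+h(I))$. Apply Lemma A.2 with $r/2$ and $\zeta/2$. Once $\alpha_t$ and $\alpha_t\bar\tau_t$ are small enough, all intervals starting at $s_0$ satisfy the regularity inequality, except with probability $C\exp(-1/(C\alpha_t))$.

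*Conclusion.* A union bound over the $Tm$ steps, and (10) applied to each loop, give (b) with $2e$ in place of $e$.

For (a), admissibility implies $\alpha_t\to0$. It also implies $\alpha_t\bar\tau_t\to0$, because $\alpha_t\tau_{t'}\le m_{t'}\alpha_{t'}^2$ for $t'\le t$ and $m_{t'}\alpha_{t'}^2\to0$. The failure probabilities are $O(h_s^2)$, so they are summable. By the Borel–Cantelli lemma, almost surely there is $s_0$ such that $h_{s_0}\le r$ and the steps from $s_0$ on are regular.

Take $\Lambda$ larger than $V(w_{s_0})+2e$, than $2e/(1-\rho)$, and than the value of $V$ at the current snapshot. Later snapshots are iterates, so induction with (10) gives $V(w_s)\le\Lambda$ for all $s\ge s_0$. Thus $\Lambda^*=\limsup_sV(w_s)$ is finite.

Eventually all snapshots have $V\le\Lambda^*+e$. Since $\sum h_s=\infty$, (10) yields $\Lambda^*\le\rho(\Lambda^*+e)+2e$. Letting $e\to0$ along a sequence gives $\Lambda^*=0$ almost surely. ∎

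### A.2 Proof of Proposition 3.1

Let $H_s\in[1,L]$ be the curvature of $F^{\mathcal B_s}$.

For Adam, $g_s=H_sw_s$, and (7) holds with $k=s$. Replace each $y_j$ by $H_{s-(j\bmod s)}w_s$. This changes entry $j$ by at most $L\bar u\sum_{\max\{1,s-j\}\le i<s}h_i$. The bound is $O(j)$, and it tends to zero for fixed $j$. By Lemma A.1 and dominated convergence,
$$\operatorname{sign}(w_s)\,u_s\ge\frac{|w_s|}{\sqrt{L^2w_s^2+\epsilon}}-o(1).$$
Fix $e>0$. For large $s$, a step from $|w_s|\ge e$ reduces $|w_s|$ by a fixed multiple of $h_s$. Since $h_s\to0$ and $\sum h_s=\infty$, we get $\limsup|w_s|\le e$.

For SVRG, $g_s=cw_s+(H_s-c)(w_s-\tilde w_t)$. Once $\alpha_t\le c/(8L^2)$,
$$\mathbb Ew_{s+1}^2\le(1-\alpha_tc)^2\mathbb Ew_s^2+2\alpha_t^2L^2\,\mathbb E(w_s^2+\tilde w_t^2)\le(1-\alpha_tc)\mathbb Ew_s^2+\tfrac14\alpha_tc\,\mathbb E\tilde w_t^2 .$$
Hence $\mathbb E\tilde w_{t+1}^2\le\big(\frac14+\frac34\exp(-c\tau_t)\big)\mathbb E\tilde w_t^2$. The product of these factors tends to zero because $\sum\tau_t=\infty$. ∎

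### A.3 Proof of Theorems 3.2 and 3.4

Consider loop $t$ with $R=|\tilde w_t|\ge2\sqrt\epsilon/\gamma$. Put $y_s=w_s+a\tilde w_t$, taking the end point before any projection. If $|y_s|\ge\gamma R/2$, then $|y_s|\ge\sqrt\epsilon$ and
$$|w_s-\tilde w_t|\le|y_s|+(1+a)R\le\big(1+2(1+a)/\gamma\big)|y_s| .$$
By (1), Lemma A.3 applies and gives $\operatorname{sign}(y_s)A(x_s)\ge v_0$.

*One loop.* Suppose that the loop is $(\gamma R/4,v_0/2)$-regular, that $\bar u\alpha_t\le\gamma R/4$, and that $\tau_t\ge2(1+a+\gamma)R/v_0$. Let $I=\{s',\dots,s''-1\}$ be an interval of the loop on which $|y_s|\ge\gamma R/2$. The sign of $y_s$ cannot change during these steps, so
$$|y_{s''}|\le|y_{s'}|-\tfrac12v_0h(I)+\gamma R/4.\tag{11}$$
The loop starts with $|y|=(1+a)R$, so by (11) the interval $I$ cannot be the whole loop. Let $s$ be the last step of the loop with $|y_s|<\gamma R/2$. Then $|y_{s+1}|\le3\gamma R/4$, and (11) shows that the end point $w$ satisfies
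$$|w+a\tilde w_t|\le\gamma R.\tag{12}$$

*Regularity.* Suppose that all snapshots and end points so far have modulus at most $\Gamma R$, for a constant $\Gamma$. Then $\xi_i\le\bar u\alpha_1+4\Gamma R$ for every $i$ preceding the last step of loop $t$. Apply Lemma A.2 at each step of the loop, with $\zeta=v_0/4$ and a deterministic $r_t$. Outside an event of probability $Cm_t\exp(-r_t/(C\alpha_t))$, every interval $I$ in the loop has error at most
$$r_t+\tfrac14v_0h(I)+C\alpha_t\big(\bar u\alpha_1+4\Gamma R+\bar uh(I)\big).$$
Recall that $R\ge2\sqrt\epsilon/\gamma$. The required regularity and step size bounds therefore hold whenever $r_t\le\gamma R/8$ and $\alpha_1$ is below a constant.

*Theorem 3.2.* Take $\Gamma=1$ and $r_t=\gamma(a-\gamma)^{t-1}|\tilde w_1|/8$. If (12) held in all earlier loops, then the moduli of the snapshots so far are non-decreasing, and
$$(a-\gamma)^{t-1}|\tilde w_1|\le R\le(a+\gamma)^{t-1}|\tilde w_1| .$$
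All hypotheses for loop $t$ follow. Induction and a union bound complete the proof.

*Theorem 3.4.* Take $\Gamma=(a+\gamma)/U$ and $r_t=\gamma UM/8$. If $UM\le R\le M$, then (12) puts the modulus of the end point in $[UM,(a+\gamma)M]$. Whether or not it is projected, the next snapshot has modulus in $[UM,M]$. The same induction applies. ∎

### A.4 Proof of Corollary 3.3

We first show that (3) implies (2). With $\lambda=(1-\delta)/2$, concavity gives $\beta_2^\lambda\le1-\lambda\eta\le1-p$. By the minimality of $\ell_0$,
$$(1-p)^{\ell_0}\ge\tfrac12\beta_2^{\lambda(\ell_0-1)}\ge\tfrac12\Big(\frac p{4Q^2}\Big)^\lambda\ge\frac{p^{\lambda}}{4Q}\ge10\sqrt p>\frac{10p}{\sqrt\eta}.$$

Now take
$$a=1+\delta/4,\quad\gamma=\delta/8,\quad\eta_\delta=\min\{\delta/8,(40Q)^{-4/\delta}\},\quad N=\lfloor((1+a)\kappa-1)/a\rfloor .$$
The condition number $(1+aN)/(1+a)$ is at most $\kappa$. Since $b\ge1$, we have $\kappa\ge8/\delta$, and so $N\ge(2-\delta/4)\kappa-2\ge(2-\delta/2)\kappa$. It follows that $p\le(1-\delta/2)\min\{\eta,\eta_\delta\}/2$. Thus (3) holds with $\delta/2$ in place of $\delta$.

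Apply Theorem 3.2 with $T=\infty$ and $m_t=\lceil C(a+\gamma)^{t-1}|\tilde w_1|/\alpha_t\rceil$. Take either $\alpha_t=\alpha$ or $\alpha_t=\alpha(a+\gamma)^{-2(t-1)}$. The second schedule is admissible.

Choose an integer $j\ge2$ with $(a-\gamma)^j>a+\gamma$, and use $\exp(-z)\le j!/z^j$. The failure probability is at most a constant times
$$\sum_t\alpha_t^{j-1}\big((a+\gamma)/(a-\gamma)^j\big)^t=O(\alpha).$$
Since $a-\gamma=1+\delta/8$, the corollary follows. ∎

### A.5 Proof of Lemma 4.1

We remove one gradient from the denominator to gain independence, a standard device in analyses of Adam (e.g. Zaheer et al., 2018). Let $P=1/S(g_0,g_1,\dots)$, and let $P_j\ge P$ be the same quantity with $g_j$ replaced by zero.

Deleting $g_j$ and closing the gap gives a sequence $g'$ with the original law, and $P_j^{-2}\ge\beta_2S(g')^2$. Hence $\sqrt{\beta_2}\,\mathbb EP_j\le\mathbb EP$, that is, $\mathbb E(P_j-P)\le q\,\mathbb EP_j$. Also,
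$$g_jP\ge\min\{g_j,K\}P\ge\min\{g_j,K\}P_j-K(P_j-P).$$
As $g_j$ and $P_j$ are independent, $\mathbb E[g_jP]\ge(\mathbb E\min\{g,K\}-qK)\,\mathbb EP_j$. This proves (4) with $\bar P=\sum_j\pi_j\mathbb EP_j$. The bounds on $\bar P$ follow from $P\le P_j\le\epsilon^{-1/2}$ and Jensen's inequality.

For (5), take $K=\mu+\sigma/(2\sqrt q)$. The inequality $(y-z)_+\le y^2/(4z)$ for $z>0$ gives $\mathbb E(g-K)_+\le\sqrt q\,\sigma/2$, which also holds if $\sigma=0$. Thus $\mathbb E\min\{g,K\}-qK\ge(1-q)\mu-\sqrt q\,\sigma$, and (5) follows.

Finally, let $e_j=\mathbb E[g_j^2/S^2]$, so that $\eta\sum_j\beta_2^je_j\le1$. Let $S'$ be $S$ with $g_0$ and $g_j$ exchanged. Then $S^2-S'^2=\eta(1-\beta_2^j)(g_0^2-g_j^2)$, and exchangeability gives
$$2(e_j-e_0)=\mathbb E\big[(g_0^2-g_j^2)(S'^{-2}-S^{-2})\big]\ge0 .$$
Therefore $e_0\le1$. Since $S'^2\ge\beta_2^jS^2$, we have $e_j=\mathbb E[g_0^2/S'^2]\le\beta_2^{-j}$. By (6), $|A(g)|\le\sum_j\pi_j\sqrt{e_j}\le2$. ∎

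### A.6 Proof of Theorem 5.1

Let $\phi_0=\eta(1+2\eta)$, so that $\phi_0\le\phi\le\sqrt{2q}<1$. For $\eta\le0.1$,
$$2q\le\frac{2\eta}{2-\eta}\le\eta(1+0.53\eta)<\eta(1+\eta-4\eta^2-4\eta^3)=\phi_0(1-\phi_0).$$
This says that $\phi_0/2+q/\phi_0<1/2$. The function $z/2+q/z$ decreases on $(0,\sqrt{2q}]$, so $q\le\theta<1/2$.

We verify (9). Put $\mu=F'(w)$ and $\tilde\mu=F'(\tilde w)$. After a reflection we may assume $\mu>0$. The estimator is $g=\tilde\mu+Y$, where
$$Y=\sum_{n\in\mathcal B}y_n,\qquad y_n=\big(f_n'(w)-f_n'(\tilde w)\big)/b .$$
We claim that for some $K\ge0$,
$$\mathbb E\min\{g,K\}-qK\ge(1-\theta)\mu-\theta|\tilde\mu|.\tag{13}$$

If $w\le\tilde w$, convexity gives $g\le\tilde\mu$ and $\tilde\mu\ge\mu>0$. With $K=\tilde\mu$, the left side of (13) equals $\mu-q\tilde\mu$, which suffices.

If $w>\tilde w$, put $D=\mathbb EY=\mu-\tilde\mu\ge c(w-\tilde w)$ and $J=D/\phi$. Then $0\le y_n\le\kappa D/b\le J$. For numbers $z_n\in[0,1]$, Bonferroni's inequality gives
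$$\sum z_n-\sum_{n<n'}z_nz_{n'}\le1-\prod(1-z_n)\le1.$$
Apply this with $z_n=y_n/J$ for $n\in\mathcal B$. Two given samples both lie in $\mathcal B$ with probability at most $(b/N)^2$, so
$$\mathbb E(Y-J)_+\le\frac1J\,\mathbb E\sum_{\substack{n,n'\in\mathcal B\\ n<n'}}y_ny_{n'}\le\frac{D^2}{2J}=\frac{\phi D}2 .$$
With $K=\tilde\mu+J\ge\mu>0$, the left side of (13) is at least
$$\mu-\theta D-q\tilde\mu=(1-\theta)\mu+(\theta-q)\tilde\mu .$$
This proves (13).

Now let $\mu\ge\max\{\rho|\tilde\mu|,e\}$. Then $|g|\le|\tilde\mu|+\kappa|\mu-\tilde\mu|\le3\kappa\mu/\rho$. By (4) and (13),
$$A(g)\ge\frac{(1-\theta-\theta/\rho)\,\mu}{\sqrt{9\kappa^2\mu^2/\rho^2+\epsilon}} .$$
The right side is positive by the choice of $\rho$, and it increases with $\mu$. So (9) holds, and Lemma A.4 finishes the proof. ∎

### A.7 Proof of Theorem 5.2

Let $\mu=\nabla F(w)$, $\Delta=F(w)-F^*$ and $\tilde\Delta=F(\tilde w)-F^*$. Let $\sigma_i^2$ be the variance of coordinate $i$ of the estimator. We have
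$$\frac1N\sum_n\|\nabla f_n(w)-\nabla f_n(w^*)\|^2\le2c\kappa'\Delta .$$
For convex losses this is the standard bound $2L\Delta$ (Johnson & Zhang, 2013). In general it follows from $\|w-w^*\|^2\le2\Delta/c$. Sampling without replacement has no larger variance than sampling with replacement, so
$$\|\sigma\|^2\le4c\kappa'(\Delta+\tilde\Delta)/b.\tag{14}$$

Suppose $\Delta\ge\max\{\tilde\Delta/2,e^2\}$. Since $\|\mu\|^2\ge2c\Delta$, the ratio $z=\|\sigma\|/\|\mu\|$ satisfies $z^2\le6\kappa'/b$. For $\beta_2\ge0.9$ we have $\vartheta^2\le\eta$. The assumption on $b$ therefore gives
$$\vartheta^2dz^2\le1/50,\qquad\vartheta\sqrt d\,z^2\le1/50 .$$

Let $R=(\|\mu\|^2+\|\sigma\|^2+\epsilon)^{1/2}$. Apply Lemma 4.1 to each coordinate, changing its sign if $\mu_i<0$:

- If $|\mu_i|\ge2\vartheta\sigma_i$, then $\mu_iA_i\ge\sqrt{\beta_2}\,\mu_i^2/(2R)$.
- If $\vartheta\sigma_i\le|\mu_i|<2\vartheta\sigma_i$, then $\mu_iA_i\ge0$.
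- If $|\mu_i|<\vartheta\sigma_i$, then $\mu_iA_i\ge-\min\{2\vartheta\sigma_i,\ \vartheta^2\sigma_i^2/(4\sqrt\epsilon)\}$.

Summing over the coordinates gives
$$\langle\mu,A\rangle\ge\frac{\sqrt{\beta_2}}{2R}\big(\|\mu\|^2-4\vartheta^2\|\sigma\|^2\big)-\min\Big\{2\vartheta\sqrt d\,\|\sigma\|,\ \frac{\vartheta^2\|\sigma\|^2}{4\sqrt\epsilon}\Big\}.$$
Using $R\le(\|\mu\|+\|\sigma\|)+\sqrt\epsilon$, we obtain
$$\frac{R\langle\mu,A\rangle}{\|\mu\|^2}\ge\frac{\sqrt{\beta_2}}2(1-4\vartheta^2z^2)-2\vartheta\sqrt d\,z(1+z)-\frac{\vartheta^2z^2}4\ge0.436-0.323-0.005>\frac1{10}.$$
Hence $\langle\nu(w),A\rangle\ge\|\mu\|/(10R)$. This is bounded away from zero, because $z$ is bounded and $\|\mu\|^2\ge2ce^2$. Lemma A.4 applies with $\rho=1/\sqrt2$. ∎

It remains to prove the statement on rest points in Section 5. If $A(w,\tilde w)=0$, then (5) gives $|\mu_i|\le\vartheta\sigma_i$ for all $i$. For convex losses, (14) and $\|\mu\|^2\ge2c\Delta$ yield $\Delta\le(2\vartheta^2\kappa/b)(\Delta+\tilde\Delta)$. If $b>4\vartheta^2\kappa$ and $\tilde\Delta>0$, it follows that $\Delta<\tilde\Delta$. ∎
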